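# Memory–Simulation Trade-offs for Actor-Critic Algorithms in Finite-Horizon MDPs

Claude

*Autonomous unpublished manuscript*

***Abstract*— In a finite-horizon Markov decision process (FH-MDP) with $T$ stages, a Monte Carlo critic simulates order $T^2$ transitions per sweep, and a critic with a look-up table simulates order $T$. We ask how much of this saving an arbitrary algorithm with $M$ bits of memory can obtain. To every class of bounded value functions with norms bounded away from zero, we attach a family of FH-MDPs whose optimal policies have one parameter per stage. Let $\rho(M)$ be the variance that the best $M$-bit critic is guaranteed to explain on the class. Suppose that $\epsilon\le 1/(100T\sqrt M)$ and that $M$ exceeds a constant times $T$ plus polylogarithmic terms. Then finding a policy that is $\epsilon$-optimal at every stage of this family takes $T\epsilon^{-2}\min\{T,1/\rho(\Theta(M))\}$ transitions, up to logarithmic factors. The lower bound holds for all simulation-based algorithms. Monte Carlo or an ordinary critic attains it, apart from a fitting cost independent of $\epsilon$. For some classes, a constant factor in memory changes the load by a factor of nearly $T$. For gradient estimation in general FH-MDPs covered by uniform restarts, with $\epsilon\le(|S|T)^{-4}$ and enough memory to hold the answer, the optimal load is $T\epsilon^{-2}\min\{T,1+|S|/M\}$ up to logarithmic factors.**

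**Keywords**

Finite horizon Markov decision processes, actor-critic algorithms, function approximation, memory lower bounds.

## I. Introduction

Simulation-based policy search must estimate the cost-to-go of the states that an action leads to. It can do so by simulating to the horizon, or by consulting a stored critic. Abdulla and Bhatnagar [1] gave one algorithm of each kind for FH-MDPs with a parametrized actor. Both work backwards through the stages from uniformly chosen states, much as in [2]. The first has storage independent of the number of states $|S|$ and a simulation load of order $T^2$. The second reduces the load to order $T$, but keeps two tables of length $|S|$.

One would like both advantages at once. It is noted in [1] that projecting the table onto features does not achieve this, because the projected values violate the one-step recursion. This leaves open the compatible critics of [3], [4], nonlinear critics, replay buffers, learned models, and methods with no critic at all. The statistical advantage of tabular temporal differences over Monte Carlo was quantified in [5], and the practical value of a critic is still being studied [6]. We know of no earlier result that limits this advantage for all algorithms of a given size and for an arbitrary class of value functions.

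We prove such a limit. On the MDPs that we build from a value class, and at high accuracy, an algorithm can substantially beat Monte Carlo only if a critic of comparable size explains a corresponding part of the variance of the cost-to-go. Once fitted, that critic does as well as the algorithm, up to logarithmic factors.

### A. Outline of article and Notation

Section II proves the bound for arbitrary value classes. Section III treats unrestricted value functions and gives a matching algorithm for general FH-MDPs under a coverage assumption. Section IV extends the lower bound to stopping time problems. Section V evaluates the bound for two architectures, and Section VI concludes.

The stages are $0,\dots,T-1$, with $T\ge8$. Action $a$ in state $i$ at stage $l$ leads to state $j$ with probability $p_l(i,a,j)$, at cost $K_l(i,a,j)$.

*Assumption 1:* Costs are nonnegative, and their sum along any trajectory is at most 1.

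The cost-to-go of policy $\theta$ is $V_l^\theta(i)$, with $V_T^\theta=0$, and the optimal cost-to-go is $V_l^*(i)$. We write $Q_l^\theta(i,a)$ for the expected cost of taking $a$ and then following $\theta$. Two problems are considered, each to be solved with probability at least $2/3$.

In the *control problem*, one must output $\theta$ such that
$$\frac1{|S|}\sum_i\big(V_l^\theta(i)-V_l^*(i)\big)\le\epsilon\quad\text{for all }l.$$
In the *critic problem*, one is given $\theta$, perturbed actions $\theta_l^\pm(i)$ and features $\phi_l(i)\in[-1,1]$. One must estimate, within $\epsilon$ for all $l$,
$$g_l=\frac1{|S|}\sum_i\phi_l(i)\big(Q_l^\theta(i,\theta_l^+(i))-Q_l^\theta(i,\theta_l^-(i))\big).$$
Up to scaling, this is a coordinate of the finite-difference gradient used in [1], with the perturbation signs absorbed into $\phi_l$.

A *call* submits any $(l,i,a)$ to the simulator and receives an independent next state and its cost. An *$M$-bit algorithm* makes at most $N$ calls and retains $M$ bits between them. Its queries, memory updates and output may use unlimited computation, a clock and a freely readable random string. The given policy, features and family of MDPs are not charged to memory.

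We put $\Lambda=\ln(|S|T)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## II. FH-MDP Bound 1: Arbitrary Value Classes

We first set out how the bound differs from earlier work, along with its limitations:

- The comparison in [5] concerns two fixed estimators. The policy gradient lower bounds in [7], [8] do not constrain memory.
- The memory bounds in [9]–[11] concern passive streams of samples. Here the algorithm can also measure the cost-to-go of any state it chooses. Adaptive queries are handled in [12] for a specific convex optimization problem, and we similarly cut the run into blocks.
- Our main lemma concerns the correlation that two parties can detect by communicating. For inputs with independent coordinates this is treated in [13]–[15]. We borrow from [15] the idea of adding messages that keep conditional covariances small. We give a new bound on the number of these messages, which allows one input to have an arbitrary law.
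- The bound loses powers of $\Lambda$ and requires small $\epsilon$. It is two-sided on the family constructed below, and is only a lower bound for larger families. Simulators that expose their random numbers are not covered.

### A. The MDPs and the bound

On $\mathbb R^n$ let $\langle u,v\rangle=\frac1n\sum_ju_jv_j$, with norm $\|\cdot\|$. A *value class* is any nonempty set $\mathcal F\subset[-1,1]^n$ whose members satisfy $\|v\|\ge1/2$. Define
$$\rho_{\mathcal F}(B)=\max_{\mathcal U}\ \inf_{v\in\mathcal F}\ \max_{u\in\mathcal U}\ \langle u,v\rangle^2,$$
where $\mathcal U$ ranges over sets of at most $2^B$ unit vectors. Every critic architecture with $B$ bits of weights yields such a set. Since $\min_t\|v-tu\|^2=\|v\|^2-\langle u,v\rangle^2$, the number $\rho_{\mathcal F}(B)$ measures the variance that the best architecture is guaranteed to explain.

Let $L=\lfloor T/2\rfloor$ and $\gamma=100\epsilon\le1$. The family $\mathfrak M(\mathcal F)$ has one MDP for each $v\in\mathcal F$ and $b=(b_0,\dots,b_{L-1})\in\{\pm1\}^L$. Set $b_l=0$ for $l\ge L$. The action set is $[-1,1]$. There are three kinds of state, each indexed by $(j,\sigma)\in\{1,\dots,n\}\times\{\pm1\}$, so that $|S|=6n$.

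- A *decision* state moves, under action $a$ at stage $l$, to the active state $(j,\sigma)$ with probability
$$(1+\gamma ab_l\sigma v_j)/(2n).\tag{1}$$
- An *active* state $(j,\sigma)$ stays where it is with probability $1-1/T$. Otherwise it moves to the stopped state $(j,\sigma')$, where the sign $\sigma'$ has mean $\sigma v_j$. This move costs 1 if $\sigma'=1$.
- A *stopped* state is absorbing.

All other costs are zero. An active state has cost-to-go $\alpha_l(1+\sigma v_j)/2$, where $\alpha_l=1-(1-1/T)^{T-l}$. Note that $\alpha_l>1/3$ for $l\le L$. At a decision state,
$$Q_l^\theta(i,a)=\alpha_{l+1}\big(1+\gamma ab_l\|v\|^2\big)/2.\tag{2}$$
Thus the action $-b_l$ is optimal in every state, and one actor parameter per stage suffices. In the control problem the output is accordingly a vector $\theta\in[-1,1]^T$. In the critic problem we take $\theta=0$, $\theta^\pm=\pm1$ and $\phi=1$.

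An algorithm *with advice* may start with its memory set to any function of $v$. This gives it a fitted critic for free.

*Theorem 1:* Let $\mathcal F$ be any value class, $M\ge4\Lambda^2$ and $\epsilon\le1/\big(100T\sqrt{\min\{M,n\}}\big)$.

(a) Every $M$-bit algorithm that solves the control problem or the critic problem on $\mathfrak M(\mathcal F)$, even with advice, has
$$N\ \ge\ \frac{cT}{\epsilon^2}\cdot\frac1{\Lambda^2\rho_{\mathcal F}(20M)+\Lambda^5/T}.\tag{3}$$

(b) If also $M\ge C(T+\ln(|S|/\epsilon))$, an $M$-bit algorithm with advice solves the control problem on $\mathfrak M(\mathcal F)$ with
$$N\ \le\ \frac{CT\ln T}{\epsilon^2}\min\Big\{T,\frac1{\rho_{\mathcal F}(M/4)}\Big\}.$$
The advice can be replaced by $C2^{M/4}M|S|T^3$ further calls.

Part (a) can be read as an existence theorem for critics. With $c$ as in (3), if an $M$-bit algorithm has $N\le cT^2/(2\Lambda^5\epsilon^2)$, then some $20M$-bit critic explains variance at least $cT/(2\Lambda^2\epsilon^2N)$ throughout $\mathcal F$.

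*Proof* Each simulator call can be answered using one of two operations:

- Draw$(l,a)$, for $l<L$, returns a uniform index $j$ and a sign of mean $\gamma ab_lv_j$.
- Probe$(j)$ returns a sign of mean $v_j$ with probability $1/T$, and nothing otherwise.

Decision states at stages $l\ge L$ are served by Draw$(0,0)$. Conversely, each operation can be performed with one call.

For (a), let $l<L$. By (2), the average loss at stage $l$ is at least $\gamma(1+\theta_lb_l)/72$. A solution of the control problem therefore has $\theta_lb_l<0$. Also $b_lg_l\ge\gamma/36>\epsilon$. So a solution of either problem reveals $b$, and (3) follows from Proposition 1 below.

For (b), it suffices to find $b$. Write $\rho=\rho_{\mathcal F}(M/4)$. If $\rho<1/T$, compare the actions $\pm1$ at each stage using $C\epsilon^{-2}\ln T$ trajectories from a decision state. Their mean costs differ by at least $\gamma/12$, so Hoeffding's inequality applies.

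Otherwise take an optimal $\mathcal U$ and round its entries to multiples of $1/(8T)$. This changes each $\langle u,v\rangle$ by at most $\sqrt\rho/8$. The advice names a $u$ with $|\langle u,v\rangle|\ge\sqrt\rho/2$, and gives the sign of this product. If $(j,\sigma)$ is returned by Draw$(l,1)$, then $\sigma u_j$ has mean $\gamma b_l\langle u,v\rangle$ and second moment at most 2. By Chebyshev's inequality, $C/(\gamma^2\rho)$ draws give $b_l$ with probability $3/4$. Majorities over $C\ln T$ repetitions give all of $b$ with probability $0.9$.

Without advice, test the members of $\mathcal U$ in turn. Probe a uniform $j$ and multiply the answer by $Tu_j$, counting no answer as zero. The result has mean $\langle u,v\rangle$ and magnitude at most $2T\sqrt n$. Hence $CMnT^3$ probes estimate $\langle u,v\rangle$ within $\sqrt\rho/8$, except with probability $2^{-M}$. Keep the member with the largest absolute estimate. The memory holds two indices into $\mathcal U$, the $L$ signs and a few counters. □

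### B. Detecting correlation by communication

On $\mathbb R^m$ we write $x\cdot y$ and $|x|$ for the usual inner product and norm. In a deterministic two-party protocol, the transcript so far fixes the next speaker and a finite alphabet. The *length* is the maximum, over runs, of the sum of the natural logarithms of these alphabet sizes. A protocol of length $\ell$ has at most $e^\ell$ complete transcripts.

Each partial transcript is the intersection of an event about Alice's input and an event about Bob's input. We call these its *sides*. Independent inputs remain independent given the transcript, and a message changes only the conditional law of its sender's input.

*Lemma 1:* Let $8\le m\le e^\Lambda$ and $\beta\ge\kappa\ge48\Lambda^2$. Alice holds a uniform $X\in\{\pm1\}^m$. Bob holds an independent input $U$, which determines $Y\in[-1,1]^m$. Suppose that $|E[Y\mid\mathcal E]|^2\le\beta$ for every event $\mathcal E$ about $U$ of probability at least $e^{-\kappa}$. Then the transcript $\Pi$ of any protocol of length at most $\kappa/4$ satisfies
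$$E\big(E[X\cdot Y\mid U,\Pi]\big)^2\le800\Lambda^2\beta.$$

*Proof* The left side is at most $E(X\cdot Y)^2\le m$, so assume $\kappa<m$. Let $\mu$ be the mean of $X$ on an event of probability at least $e^{-\kappa}$. Jensen's inequality gives
$$e^{|\mu|^2}\le e^\kappa Ee^{\mu\cdot X}\le e^{\kappa+|\mu|^2/2}.$$
Thus $X$ satisfies the same hypothesis as $Y$, with bound $\beta_X=2\kappa$. Put $\beta_Y=\beta$ and
$$A=\frac{\kappa}{48\Lambda^2},\qquad R=\lceil4A\Lambda\rceil+1,\qquad\tau_Z=\frac{2\beta_Z}A\quad(Z=X,Y).$$
Then $1\le A\le m$, $R\le5A\Lambda$ and $\tau_Z\ge2$.

*The refined protocol.* Let $\mu_Z$ and $\Sigma_Z$ be the mean and covariance of $Z$ given the current transcript. At the start, and after each original message, insert *extra* messages as follows. While $\Sigma_Z$ has a unit eigenvector $w$ with eigenvalue above $\tau_Z$, the holder of $Z$ announces $\lfloor w\cdot Z\rfloor$. The eigenvector is chosen by a fixed rule. Interrupt the protocol as soon as a side has probability below $e^{-\kappa}$, or a party has sent $R$ extra messages.

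Initially $\Sigma_X=I$. It follows that whenever one party speaks, the other party's covariance has norm at most its threshold.

An extra message takes at most $2\sqrt m+2\le e^\Lambda$ values. The refined protocol therefore has length at most $\kappa/4+2R\Lambda\le\kappa/2$. A transcript with a side of probability below $e^{-\kappa}$ has itself probability below $e^{-\kappa}$. Together, such transcripts have probability at most $\delta=e^{-\kappa/2}\le m^{-24}$. So for every event $\mathcal H$, the final means satisfy
$$E\big[|\mu_Z^{\rm end}|^2;\mathcal H\big]\le\beta_ZP(\mathcal H)+m\delta.\tag{4}$$

*Interruption is rare.* Let $J$ be the number of extra messages about $Z$, and let $e_k=E(J-k)_+$. An extra message leaves $w\cdot Z$ with conditional variance at most $1/4$. Its expected squared increment of the martingale $\mu_Z$ is thus at least $\tau_Z-1/4\ge\tau_Z/2$.

The event $\{J>k\}$ is known just before extra message $k+1$ is sent. Use orthogonality of the increments from that time on, together with (4):
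$$\frac{\tau_Z}2e_k\le\beta_ZP(J>k)+m\delta.$$
Since $P(J>k)=e_k-e_{k+1}$, this gives
$$e_0-m\delta\le A,\qquad e_{k+1}-m\delta\le(1-1/A)(e_k-m\delta).$$
Hence $P(J=R)=e_{R-1}\le m\delta+Ae^{-4\Lambda}\le2m^{-3}$. The probability of an interruption is at most $\delta+4m^{-3}\le m^{-2}$.

*A potential.* Put $\Psi=\operatorname{tr}(\Sigma_X\Sigma_Y)$. When Alice speaks, let $\Delta$ be the increment of $\mu_X$. By the law of total covariance, the expected decrease of $\Psi$ is $E[\Delta^\top\Sigma_Y\Delta]\le\tau_YE|\Delta|^2$. The symmetric statement holds for Bob. Summing and using (4),
$$\Psi^{\rm start}-E\Psi^{\rm end}\le2\tau_Y\beta_X+2\tau_X\beta_Y=768\Lambda^2\beta.$$
At the start, $\Psi^{\rm start}=E|Y|^2-|EY|^2\ge E|Y|^2-\beta$. At the end, conditional independence gives
$$E|Y|^2=E(X\cdot Y)^2=E(\mu_X^{\rm end}\cdot Y)^2+E\,Y^\top\Sigma_X^{\rm end}Y\ge E(\mu_X^{\rm end}\cdot Y)^2+E\Psi^{\rm end}.$$
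Therefore $E(\mu_X^{\rm end}\cdot Y)^2\le\beta+768\Lambda^2\beta$.

Finally, adding the refined transcript to the conditioning can only increase the quantity in the lemma. Without an interruption, that transcript determines $\Pi$, and the conditional mean of $X\cdot Y$ is $\mu_X^{\rm end}\cdot Y$. Interrupted runs contribute at most $m^2\cdot m^{-2}=1$. □

Bob's vector will consist of $m$ sampled coordinates of $v$. The next lemma transfers a bound on conditional means from $v$ to this sample. It resembles the fast-rate bounds of [16], and its proof uses the sampling argument of [17].

*Lemma 2:* Let $\nu$ be a finitely supported law on $[-1,1]^n$, let $m\ge8$ and $\kappa\ge1$, and let $j_1,\dots,j_m$ be independent uniform indices. With probability at least $1-1/m$, the mean $\mu$ of every law $\nu'\le e^\kappa\nu$ satisfies
$$\sum_{k=1}^m\mu_{j_k}^2\le C\big(m\|\mu\|^2+\kappa\ln^2m\big).$$

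*Proof* Let $\tau$ range over $2^{-1},\dots,2^{-s}$, where $s=\lceil\log_2\sqrt m\rceil$. Put $r=\lceil32\tau^{-2}\ln(2m)\rceil$. For an $r$-tuple of vectors with average $\bar v$, define
$$H=\{j:|\bar v_j|\ge\tau/2\},\qquad G=\#\{k:j_k\in H\}-2m|H|/n.$$
For a fixed tuple, the mean of $e^G$ over the indices is $(1+(e-1)p)^me^{-2mp}\le1$, where $p=|H|/n$. By Markov's inequality and a union bound, with probability at least $1-1/m$ we have $E_{\nu^{\otimes r}}e^G\le m^2$ for every $\tau$. On this event Jensen's inequality gives, for every $\nu'\le e^\kappa\nu$,
$$E_{\nu'^{\otimes r}}G\le r\kappa+2\ln m.$$

Now apply Hoeffding's inequality under $\nu'^{\otimes r}$. An index with $|\mu_j|\ge\tau$ lies in $H$ with probability at least $1/2$. An index with $|\mu_j|<\tau/4$ does so with probability at most $1/m$. Thus
$$\tfrac12\#\{k:|\mu_{j_k}|\ge\tau\}\le\frac{2m}n\#\{j:|\mu_j|\ge\tau/4\}+2+r\kappa+2\ln m.$$
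Multiply by $8\tau^2$ and sum over $\tau$. The claim follows because, for $|y|\le1$,
$$y^2\le\frac1m+\sum_\tau4\tau^2\mathbf 1\{|y|\ge\tau\},\qquad\sum_\tau\tau^2\mathbf 1\{|y|\ge\tau/4\}\le22y^2.\qquad\square$$

### C. Recovering the signs

*Proposition 1:* Let $\mathcal F$ be a value class, $L\ge4$, $T\ge8$ and $\Lambda=\ln(6nT)$. Let $M\ge4\Lambda^2$ and $\gamma\le1/\big(T\sqrt{\min\{M,n\}}\big)$. Suppose that an $M$-bit algorithm with advice uses $N$ Draw and Probe operations, and recovers $b\in\{\pm1\}^L$ with probability at least $2/3$ for all $b$ and all $v\in\mathcal F$. Then
$$N\ge\frac{cL}{\gamma^2\chi},\qquad\text{where }\ \chi=\Lambda^2\rho_{\mathcal F}(20M)+\Lambda^5/T.$$

*Proof* *Step 1: a prior on $v$.* Put $\kappa=12M$, $B=20M$ and $\rho=4\rho_{\mathcal F}(B)+4/T$. Divide $[-1,1]^n$ into cubes of side $1/T$, and choose one member of $\mathcal F$ from each cube that meets it. The resulting set $\mathcal F_0$ has at most $(2T)^n$ members.

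A *cap* is a set $\{v:\langle u,v\rangle^2\ge\rho\}$ with $\|u\|=1$. No $2^B$ caps cover $\mathcal F_0$. If they did, each $v\in\mathcal F$ would have $|\langle u,v\rangle|\ge\sqrt\rho-1/T\ge\sqrt\rho/2$ for one of their centres, contradicting $\rho/4>\rho_{\mathcal F}(B)$.

Hence there is a nonempty subset of $\mathcal F_0$ of which every cap contains less than a fraction $p=n\Lambda2^{-B}$. Otherwise, removing $2^B$ caps greedily would leave at most $(2T)^ne^{-n\Lambda}<1$ points. Let $\nu$ be uniform on such a subset.

We have $e^\kappa p\le1/T\le\sqrt\rho$. If $\nu'\le e^\kappa\nu$ has mean $\mu\ne0$, the cap centred at $\mu/\|\mu\|$ shows that
$$\|\mu\|\le\sqrt\rho+e^\kappa p\le2\sqrt\rho.\tag{5}$$

Draw $v$ from $\nu$, and $b$ uniformly and independently. By averaging, fix the algorithm's random string so that it still succeeds with probability at least $2/3$.

*Step 2: a reference experiment.* For operation $k$, draw $\omega_k=(j_k,\zeta_k,I_k)$ with independent components. Here $j_k$ is a uniform index, $\zeta_k$ is uniform on $[-1,1]$, and $I_k$ is Bernoulli$(1/T)$. Also draw a sign $X_k$ of conditional mean $\gamma v_{j_k}$.

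Answer Draw$(l,a)$ by $(j_k,\ b_lX_k\operatorname{sign}(a-\zeta_k))$. Answer Probe$(j)$ by $\operatorname{sign}(v_j-\zeta_k)$ if $I_k=1$, and by nothing otherwise. These answers have the required laws.

In the *reference experiment*, the $X_k$ are fair signs instead. The law of the run then does not depend on $b$.

Put $q=\lfloor M/\Lambda\rfloor$ and $m=\lfloor qT/6\rfloor$. Cut the run into blocks of $m$ operations, padding the last with ignored operations. Let $P_b$ be the joint law of $v$ and the memory contents at the block boundaries. Let $P_0$ be the corresponding reference law.

The reference success probability is at most $2^{-L}$. Data processing for relative entropy therefore gives
$$E_b\,\mathrm{KL}(P_b\|P_0)\ge\tfrac23L\ln2-\ln2\ge L/4.\tag{6}$$
Each of $X_1,\dots,X_N$ contributes at most $\gamma^2$ to the relative entropy, so
$$N\ge L/(4\gamma^2).\tag{7}$$

If $M\ge n$, the set of all sign vectors shows that $\rho_{\mathcal F}(20M)\ge1/16$, since $\langle\operatorname{sign}v,v\rangle\ge\|v\|^2$. In that case (7) proves the proposition. Assume now that $M<n$. Then
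$$8\le m\le e^\Lambda,\qquad m\ge cMT/\Lambda,\qquad m\gamma^2\le1/T,\qquad2^{-q}\le1/m,$$
and (7) gives $N\ge m$.

*Step 3: the contribution of one block.* Fix $b$ and a block, and number its operations $1,\dots,m$. Let $W,W'$ be the memory before and after it. Give $(v,W)$ its law under $P_b$, and independently give the block's variables $(\omega,X)$ their reference law. All expectations below use this law.

Put $Y_k=v_{j_k}$. The likelihood ratio of the true block to the reference block is $\mathcal L=\prod_k(1+\gamma X_kY_k)$. Relative entropy is at most chi-square divergence. So this block's term in the chain rule for $\mathrm{KL}(P_b\|P_0)$ is at most $E(E[\mathcal L-1\mid v,W,W'])^2$.

Distinct monomials in $X$ are orthogonal, whence
$$E(\mathcal L-1-\gamma X\cdot Y)^2\le(1+\gamma^2)^m-1-m\gamma^2\le(m\gamma^2)^2\le m\gamma^2/T.$$
The block therefore contributes at most
$$2\gamma^2(F+m/T),\qquad\text{where }\ F=E\big(E[X\cdot Y\mid v,W,W']\big)^2.\tag{8}$$

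*Step 4: the block as a protocol.* Call $\omega$ *good* if $\sum_kI_k\le q$ and the conclusion of Lemma 2 holds. The sum has mean at most $q/6$, so by Chernoff's bound it exceeds $q$ with probability at most $2^{-q}$. Thus $\omega$ is good with probability at least $1-2/m$.

Fix a good $\omega$, known to both parties. Give Alice $X$ and give Bob $U=(v,W)$. Bob sends $W$, and Alice runs the block. She can answer every Draw herself. Whenever $I_k=1$, she sends the index being probed, or a dummy index if the operation is a Draw, and Bob returns the sign. Finally she sends $W'$. The length is at most
$$2M\ln2+q\ln(2n)\le3M=\kappa/4.$$

Conditioning on an event about $U$ of probability at least $e^{-\kappa}$ gives $v$ a law $\nu'\le e^\kappa\nu$. By (5) and Lemma 2, Lemma 1 applies with $\beta=C(m\rho+\kappa\Lambda^2)$.

The transcript contains $W'$, and further conditioning can only increase $F$. For $\omega$ that is not good, use $E[(X\cdot Y)^2\mid\omega]\le m$. We obtain
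$$F\le C\Lambda^2(m\rho+M\Lambda^2)+2\le Cm\chi.$$
There are at most $2N/m$ blocks. Summing (8) gives $\mathrm{KL}(P_b\|P_0)\le CN\gamma^2\chi$ for every $b$. Comparison with (6) completes the proof. □

## III. FH-MDP Bound 2: DP Principle with a Partial Table

We now allow arbitrary costs-to-go and general FH-MDPs, with no advice. The only further condition is that uniform restarts cover the states visited later. Let $d_{l,t}^\pm$ be the law of the state at stage $t>l$ when one starts uniformly at stage $l$, uses $\theta_l^\pm$, and then follows $\theta$.

*Assumption 2:* $d_{l,t}^\pm(i)\le4/|S|$ for all $l<t$ and all $i$.

The algorithm holds one *page* of a value table at a time, and discards transitions that land outside it. Pages must be recomputed many times, and the recomputed values must agree. We ensure this by rounding with a common random shift, as in [18], [19]. The estimator has the doubly robust form of [20].

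Write $V=V^\theta$ and $\theta^0=\theta$. Put $h=\sqrt\epsilon$ and $\eta=h/(40|S|T)$. Draw $s$ uniformly from $[0,h)$, once, and define
$$\tilde V_t(i)=h\big\lfloor(V_t(i)+s)/h\big\rfloor,$$
$$w_{l,t}(i)=E^+\big[\phi_l(X_l)\mathbf 1\{X_t=i\}\big]-E^-\big[\phi_l(X_l)\mathbf 1\{X_t=i\}\big].$$
Here $X_t$ denotes the state, and $E^\pm$ refers to the trajectories that define $d^\pm_{l,t}$.

Two subroutines each use $C\eta^{-2}\ln(1/\epsilon)$ fresh trajectories. Lookup$(t,i)$ estimates $V_t(i)$ and rounds the estimate by the rule above. Weight$(l,t,i)$ estimates $w_{l,t}(i)$.

Divide $S$ into $\lceil|S|/B\rceil$ pages of at most $B=\lfloor cM/\ln(1/\epsilon)\rfloor$ states. Let $R=\lceil C\ln(1/\epsilon)/(|S|\epsilon^2)\rceil$. The algorithm is:

- Set $\hat g_l:=0$ for all $l$.
- For $t=T-1,\dots,0$ and each $i\in S$:
  - Set $\hat\delta^0,\hat\delta^+,\hat\delta^-:=0$ and $y:=$ Lookup$(t,i)$.
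  - For each page:
    - Store $z_j:=$ Lookup$(t+1,j)$ for $j$ in the page, erasing the previous page.
    - For each $a\in\{0,+,-\}$, simulate $R$ transitions from $(t,i,\theta_t^a(i))$. For each one whose destination $j$ is in the page, add $(K_t(i,\theta^a_t(i),j)+z_j-y)/R$ to $\hat\delta^a$.
  - Add $\phi_t(i)(\hat\delta^+-\hat\delta^-)/|S|$ to $\hat g_t$.
  - For each $l<t$, add Weight$(l,t,i)\,\hat\delta^0$ to $\hat g_l$.

*Theorem 2:* Let $|S|$ be a multiple of 6, $\epsilon\le(|S|T)^{-4}$ and $M\ge C(T\ln(1/\epsilon)+\Lambda^2)$. Let $N^*$ be the least number of calls with which an $M$-bit algorithm solves the critic problem on all instances satisfying Assumptions 1 and 2. Then
$$\frac c{\Lambda^5}\ \le\ \frac{N^*}{T\epsilon^{-2}\min\{T,\ 1+|S|/M\}}\ \le\ C\ln^2\frac1\epsilon.$$

*Proof* For the lower bound take $\mathcal F=\{\pm1\}^n$. In $\mathfrak M(\mathcal F)$, the total probability that ever enters an active state is at most $(2+\gamma)/|S|$. A stopped state therefore holds at most $4/|S|$, so Assumption 2 holds.

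For uniform $v$ and a unit vector $u$, Hoeffding's inequality gives $P(\langle u,v\rangle^2\ge x)\le2e^{-nx/2}$. A union bound over $\mathcal U$ yields
$$\rho_{\mathcal F}(k)\le\min\{1,\ 2(k+1)/n\}\quad\text{for all }k\ge0.\tag{9}$$
Now apply Theorem 1(a).

For the upper bound, Monte Carlo uses $CT^2\epsilon^{-2}\ln T$ calls. It remains to analyse the paged algorithm.

With probability at least $0.95$, no $V_t(i)+s$ with $t<T$ lies within $\eta$ of a multiple of $h$. With probability at least $0.95$, all subroutine estimates have error less than $\eta$. On both events every Lookup$(t,i)$ returns $\tilde V_t(i)$. Fix $s$ and consider the ideal run in which this always happens.

Let $\Delta_t=K_t+\tilde V_{t+1}(X_{t+1})-\tilde V_t(X_t)$, so that $|\Delta_t|\le2$. Let $\delta_t^a(i)$ be its mean from state $i$ under $\theta_t^a(i)$. Since $\tilde V_T=0$, telescoping gives
$$g_l=\frac1{|S|}\sum_i\phi_l(i)\big(\delta_l^+(i)-\delta_l^-(i)\big)+\sum_{t>l}\sum_iw_{l,t}(i)\,\delta_t^0(i).\tag{10}$$
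The pages partition $S$. Each $\hat\delta^a$ is therefore unbiased, with variance at most $1/R$ times the corresponding second moment of $\Delta_t$.

Suppose first that the weights are exact. By (10), $\hat g_l$ is unbiased. We have $|w_{l,t}|\le d_{l,t}^++d_{l,t}^-\le8/|S|$, so $\hat g_l$ is a sum of independent terms bounded by $16/(|S|R)$.

With $V$ in place of $\tilde V$, the $\Delta_t$ for $t>l$ are martingale differences whose sum lies in $[-1,1]$. Since $|\tilde V-V|\le h$, it follows that $\sum_{t>l}E^\pm\Delta_t^2\le2+8Th^2\le3$. Hence
$$\operatorname{Var}\hat g_l\le\frac8{|S|R}+\frac8{|S|R}\sum_\pm\sum_{t>l}E^\pm\Delta_t^2\le\frac{56}{|S|R}.$$
By Bernstein's inequality, all errors are at most $\epsilon/2$ with probability at least $0.95$.

Next, $|\delta_t^0(i)|\le2h$. By Chebyshev's inequality, all the $\hat\delta^0$ have magnitude at most $3h$, except with probability $4|S|T/(Rh^2)\le0.05$. Estimating the weights then adds at most $|S|T\cdot3h\eta=3\epsilon/40$ to each error. The algorithm succeeds with probability at least $0.8$.

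The main loop makes $3T|S|\lceil|S|/B\rceil R$ calls, which is at most $CT\epsilon^{-2}(1+|S|/M)\ln^2(1/\epsilon)$. There are at most $T|S|(|S|+1+T)$ subroutine invocations, each making $C|S|^2T^3\epsilon^{-1}\ln(1/\epsilon)$ calls. As $\epsilon\le(|S|T)^{-4}$, they total at most $CT\epsilon^{-2}\ln(1/\epsilon)$.

The memory holds $B+T+O(1)$ numbers. The number of arithmetic operations is polynomial in $1/\epsilon$, so $O(\ln(1/\epsilon))$ bits per number make arithmetic errors negligible. □

Under the hypotheses of Theorem 2, and up to logarithmic factors, the two loads found in [1] are the two ends of the optimal trade-off. The quadratic load cannot be improved with fewer than $|S|/T$ bits. The linear load requires memory of order $|S|$.

## IV. Bound 3: Stopping Time Problem

The third algorithm of [1] simulates trajectories until a stopping time. The same limit applies there, with the mean stopping time in the role of the horizon.

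Consider a stationary MDP with $L\ge4$ decision states and $2n$ active states. Decision state $l$ moves according to (1). An active state $(j,\sigma)$ stops with probability $1/T$ at each step, and then pays 1 with probability $(1+\sigma v_j)/2$. Every policy has mean stopping time at most $T+1$.

*Theorem 3:* Put $\Lambda=\ln(6nT)$, and let $\mathcal F$, $M$ and $\epsilon$ be as in Theorem 1(a). Suppose that an $M$-bit algorithm, possibly with advice, finds $\epsilon$-optimal actions at all decision states with probability at least $2/3$, for all $b$ and all $v\in\mathcal F$. Then
$$N\ge\frac{cL}{\epsilon^2}\cdot\frac1{\Lambda^2\rho_{\mathcal F}(20M)+\Lambda^5/T}.$$

*Proof* Action $a$ at decision state $l$ loses $\gamma\|v\|^2(1+ab_l)/2\ge12\epsilon(1+ab_l)$. An $\epsilon$-optimal action therefore reveals $b_l$. Every call is a Draw or a Probe, so Proposition 1 applies. □

## V. Examples

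We evaluate Theorem 1 for two classes whose critics are cheap to fit. The first has a gradual trade-off, and the second has a threshold.

Let $d$ divide $n$, and let $\mathcal F$ consist of the sign vectors that are constant on each of $d$ equal groups. This is a linear architecture with $d$ indicator features. The argument for (9) gives $\rho_{\mathcal F}(k)\le2(k+1)/d$. Storing the signs of $k\le d$ groups explains variance $k/d$, and these signs are found with probability $0.9$ by $10kT$ probes. Under the hypotheses of Theorem 1(b), the control problem thus takes $T\epsilon^{-2}\min\{T,1+d/M\}$ calls up to logarithmic factors, fitting included.

For a nonlinear architecture, a constant fraction of the required memory can be almost worthless.

*Corollary 1:* Let $D$ be an integer with $D\ge C(T+\Lambda^2+\ln(1/\epsilon))$. Let $n\ge2T^2(D+2)$ and $\epsilon\le1/(100T\sqrt D)$. There is a value class $\mathcal F$ with $2^D$ members such that the control problem on $\mathfrak M(\mathcal F)$

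- can be solved with $2D$ bits, no advice and $CT\epsilon^{-2}\ln T$ calls;
- requires $cT^2\epsilon^{-2}/\Lambda^5$ calls with $\lfloor D/40\rfloor$ bits, even with advice.

*Proof* Choose $y_1,\dots,y_n$ independently and uniformly from $\{0,1\}^D$. Let $\mathcal F$ consist of the vectors $v_j=(-1)^{z\cdot y_j}$, for $z\in\{0,1\}^D$. Apply Hoeffding's inequality and a union bound over nonzero $z$. For some choice of the $y_j$, vectors with distinct $z$ then satisfy $|\langle v,v'\rangle|\le1/T$. Fix this choice.

Suppose that $k$ members satisfy $\langle u,v\rangle^2\ge2/T$ for one unit vector $u$. Their Gram matrix has norm at most $1+k/T$. Hence $2k/T\le1+k/T$, so $k\le T$. Since $2^{D/2}T<2^D$, we get $\rho_{\mathcal F}(D/2)\le2/T$. Theorem 1(a) gives the lower bound.

The $y_j$ span $\{0,1\}^D$ modulo 2, so some fixed $D$ coordinates determine $v$. With probability $0.9$, $10DT\le CT\epsilon^{-2}$ probes reveal them. Store these $D$ bits and run the algorithm of Theorem 1(b) with $u=v$. □

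## VI. Conclusions

For the MDPs built from any value class, the high-accuracy simulation load is governed by the variance that a critic of the available size can explain. Up to logarithmic factors, a constant factor in memory and the cost of fitting, no algorithm improves on the better of that critic and Monte Carlo. For unrestricted values under uniform coverage, the load of high-accuracy gradient estimation falls from $T^2/\epsilon^2$ to $T/\epsilon^2$ as memory grows from about $|S|/T$ to about $|S|$.

Three questions remain. The general fitting procedure in Theorem 1(b) is exponential in $M$, and we do not know when this is necessary. The powers of $\Lambda$ and the accuracy conditions have not been optimized. Finally, Theorem 2 concerns a fixed policy. It is open whether backward policy search, where each stage depends on decisions already made, attains the same trade-off at intermediate memory sizes.
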